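\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp rates with variable step sizes]{Sharp Rates of Asymptotic Regularity with Variable Step Sizes for Fixed Point Problems and Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case residual after $n$ steps of two processes for finding a fixed point of a nonexpansive mapping that solves a variational inequality: the process of Takahashi and Toyoda, and its Picard--Mann version due to Karahan and \"{O}zdemir. As in their convergence theorems, the step sizes are only required to lie in an interval $[a,b]$. If $a=b$, the exact order is $n^{-1/4}$. If $a<b$, no uniform rate exists for inverse strongly monotone operators, even linear ones. For gradients a rate exists, and it lies between two powers of $\log n$. For the operators of split feasibility problems, the exact order is $(\log n)^{-\theta}$ with an explicit exponent $\theta$. As applications, we treat the extragradient process of Nadezhkina and Takahashi and a process involving resolvents.
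\end{abstract}

\maketitle

\section{Introduction}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The mapping $T:C\to C$ is nonexpansive, and $A:C\to H$ is $\alpha$-inverse strongly monotone, that is,
\[
\|Tx-Ty\|\le\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \forall x,y\in C.
\]
We write $F(T)$ for the fixed point set of $T$, put
\[
\Omega=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\},
\]
and assume that $F=F(T)\cap\Omega$ is nonempty. The points of $F$ are the zeros of the residual
\[
\Res(x)=\|x-Tx\|+\|x-P_C(x-\alpha Ax)\|.
\]

To find a point of $F$, Takahashi and Toyoda \cite{tato} proposed in 2003 the process
\begin{equation}\label{TT}
\left\{\begin{array}{l}
x_0\in C,\\
x_{n+1}=\alpha_nx_n+(1-\alpha_n)TP_C(I-\lambda_nA)x_n.
\end{array}\right.
\end{equation}
They obtained weak convergence under the conditions
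\begin{equation}\label{par}
\{\lambda_n\}\subset[a,b]\subset(0,2\alpha),\qquad \{\alpha_n\}\subset[c,d]\subset(0,1).
\end{equation}
Nadezhkina and Takahashi \cite{nata} gave an extragradient version for monotone Lipschitzian operators. Later Khan \cite{khan} studied the Picard--Mann hybrid process, which is attractive because of its speed on contractions. Following him, Karahan and \"{O}zdemir \cite{kaoz} considered
\begin{equation}\label{KO}
\left\{\begin{array}{l}
x_0\in C,\\
y_n=\alpha_nx_n+(1-\alpha_n)TP_C(I-\lambda_nA)x_n,\\
x_{n+1}=TP_C(I-\lambda_nA)y_n,
\end{array}\right.
\end{equation}
and proved weak convergence, again under (\ref{par}). These proofs give $\Res(x_n)\to0$. They do not say how fast this happens, or whether (\ref{KO}) is faster than (\ref{TT}).

For Mann iterations of a single nonexpansive mapping, the fixed point residual is $O(n^{-1/2})$ by the theorems of Baillon and Bruck \cite{babr} and of Cominetti, Soto and Vaisman \cite{csv}. The standard passage from a product to its factors costs a square root; see Reich and Zalas \cite[Section 3]{reza}. For mappings that change with $n$, residual estimates are available under summability conditions on the changes \cite{lfp,adt}. As far as we know, no rate for $\Res(x_n)$, and no obstruction to one, has been established under (\ref{par}) alone.

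In this paper we show that the answer depends on the structure of $A$. We consider three classes.
\begin{enumerate}
\item[$\mathcal M$:] all $\alpha$-inverse strongly monotone operators.
\item[$\mathcal G$:] the $\frac1\alpha$-Lipschitzian gradients of convex functions on $H$.
\item[$\mathcal L$:] the operators $A=B^*(I-P_Q)B$, where $B$ is a linear operator into a Hilbert space, $\|B\|^2\le1/\alpha$, $Q$ is closed and convex, and $C\cap B^{-1}Q\ne\emptyset$.
\end{enumerate}
One has $\mathcal L\subset\mathcal G\subset\mathcal M$ \cite{baco}. For $\mathcal L$ we have $\Omega=C\cap B^{-1}Q$, which is the split feasibility problem \cite{byrne}. This class includes consistent linear systems and relaxed projections.

For $a<b$ we prove that $\mathcal M$ admits no rate, that $\mathcal G$ admits only a logarithmic one, and that the exact order for $\mathcal L$ is $(\log n)^{-\theta}$, where
\begin{equation}\label{theta}
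\theta=\log_2\frac1q,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{b(2\alpha-a)}{a(2\alpha-b)}.
\end{equation}
For example, let $A=I-P_Q$. The choice $\lambda_n\equiv1$ gives the exact order $n^{-1/4}$, whereas the condition $\lambda_n\in[\frac12,\frac32]$ gives the exact order $1/\log n$. These orders are the same for (\ref{TT}) and (\ref{KO}).

Several ideas in the proofs come from other subjects. The upper bounds combine a loop transformation, as in the stability theory of Zames \cite{zames}, with Widman's hole-filling argument \cite{widman}. The lower bounds use the principle of pulse compression from radar, in the form provided by the Golay--Rudin--Shapiro sequences \cite{golay,rudin} and their compressor \cite{budisin}.

\section{Preliminaries}

Replacing $A$ by $\alpha A$ and $\lambda_n$ by $\lambda_n/\alpha$, we assume in the lemmas and proofs that $\alpha=1$. The letter $M$ denotes positive constants that depend only on $a/\alpha$, $b/\alpha$, $c$ and $d$. We write $X\lesssim Y$ for $X\le MY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

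Put $S_\lambda=P_C(I-\lambda A)$ and $U_\lambda=TS_\lambda$. These mappings are nonexpansive for $0\le\lambda\le2$. Both processes have the form
\begin{equation}\label{mann}
u_{k+1}=(1-t_k)u_k+t_kU_{\mu_k}u_k,\qquad x_n=u_{\nu n}.
\end{equation}
For (\ref{TT}), take $\nu=1$, $t_n=1-\alpha_n$ and $\mu_n=\lambda_n$. For (\ref{KO}), take $\nu=2$, $t_{2n}=1-\alpha_n$, $t_{2n+1}=1$ and $\mu_{2n}=\mu_{2n+1}=\lambda_n$. Thus $t_k\ge t_*:=1-d$ for all $k$, and $t_k(1-t_k)\ge c(1-d)$ whenever $\nu$ divides $k$.

To pass from estimates for $U_\lambda$ to estimates for (\ref{mann}), we use
\begin{equation}\label{conv}
\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.
\end{equation}
Let $x\in C$, $z\in F$ and $\lambda\in[a,b]$. Since $P_C$ is firmly nonexpansive, we have, with $G=Ax-Az$,
\[
\|S_\lambda x-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)\|G\|^2-\|x-\lambda G-S_\lambda x\|^2.
\]
Consequently
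\begin{equation}\label{sqne}
\|x-S_\lambda x\|^2\lesssim\|x-z\|^2-\|U_\lambda x-z\|^2\le2\|x-z\|\,\|x-U_\lambda x\|.
\end{equation}
The inequality $\|x-S_1x\|\le\max\{1,1/\lambda\}\|x-S_\lambda x\|$ (see \cite{gabe}) and the nonexpansiveness of $T$ give
\begin{equation}\label{res}
\Res(x)\lesssim\|x-S_\lambda x\|+\|x-U_\lambda x\|.
\end{equation}
Also, $\|u_k-z\|$ is nonincreasing and $\Res(x)\le4\|x-z\|$.

\begin{lemma}\label{stat}
Let $U:C\to C$ be nonexpansive and $r(x)=\|x-Ux\|$. Suppose that $v_{k+1}=(1-t_k)v_k+t_kUv_k$ for $k\ge i$, and that $\{\bar v_k\}$ satisfies the same recursion. Then $r(v_k)$ and $\|v_k-\bar v_k\|$ are nonincreasing, and
\[
r(v_{i+L})\le r(\bar v_i)+ML^{-1/2}\|v_i-\bar v_i\|,\qquad\forall L\ge2.
\]
\end{lemma}

\begin{proof}
First, $r(v_{k+1})\le\|v_{k+1}-Uv_k\|+\|v_k-v_{k+1}\|=r(v_k)$. By (\ref{conv}),
\[
\|v_{k+1}-\bar v_{k+1}\|^2\le\|v_k-\bar v_k\|^2-t_k(1-t_k)\bigl(r(v_k)-r(\bar v_k)\bigr)^2.
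\]
Sum this over $i\le k<i+L$. In this range $r(v_k)-r(\bar v_k)\ge r(v_{i+L})-r(\bar v_i)$, and $\sum t_k(1-t_k)\gtrsim L$.
\end{proof}

The next two lemmas compare steps of different sizes. We shall use the following identity, which holds for vectors $w,\bar w$ and real $p,\rho$ with $|\rho|<1$, and is checked by expansion:
\begin{equation}\label{wave}
\|pw-\rho\bar w\|^2-\|w-\bar w\|^2
=\frac{(p-\rho)^2\|w\|^2-\|(1-p\rho)w-(1-\rho^2)\bar w\|^2}{1-\rho^2}.
\end{equation}

\begin{lemma}\label{ls}
Let $A=B^*(I-P_Q)B\in\mathcal L$. Define $\bar\lambda\in[a,b]$ by
\[
\Bigl(\frac{\bar\lambda}{2-\bar\lambda}\Bigr)^2=\frac{ab}{(2-a)(2-b)}.
\]
With $\rho=1-\bar\lambda$, put
\[
s(x,\lambda)=\frac{1-(1-\lambda)\rho}{\sqrt{1-\rho^2}}\,(I-P_Q)Bx,\qquad
\gamma_\lambda=\frac{1-\lambda-\rho}{1-(1-\lambda)\rho}.
\]
Then $\gamma_{\bar\lambda}=0$. For all $\lambda\in[a,b]$ and $x,y\in C$ we have $|\gamma_\lambda|\le q$ and
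\[
\|U_\lambda x-U_{\bar\lambda}y\|^2\le\|x-y\|^2+\gamma_\lambda^2\|s(x,\lambda)\|^2-\|s(x,\lambda)-s(y,\bar\lambda)\|^2.
\]
\end{lemma}

\begin{proof}
We have $\gamma_\lambda=(1-X)/(1+X)$, where
$X=\frac{\lambda(2-\bar\lambda)}{\bar\lambda(2-\lambda)}\in[\kappa^{-1/2},\kappa^{1/2}]$. Hence $|\gamma_\lambda|\le q$.

Let $w=(I-P_Q)Bx$ and $\bar w=(I-P_Q)By$. The characterization of $P_Q$ gives
\[
\langle w,B(x-y)\rangle\ge\langle w,w-\bar w\rangle,\qquad
\langle\bar w,B(y-x)\rangle\ge\langle\bar w,\bar w-w\rangle.
\]
Since $TP_C$ is nonexpansive and $\|B\|\le1$,
\begin{align*}
\|U_\lambda x-U_{\bar\lambda}y\|^2-\|x-y\|^2
&\le-2\langle\lambda w-\bar\lambda\bar w,w-\bar w\rangle+\|\lambda w-\bar\lambda\bar w\|^2\\
&=\|(1-\lambda)w-\rho\bar w\|^2-\|w-\bar w\|^2.
\end{align*}
Now apply (\ref{wave}).
\end{proof}

\begin{lemma}\label{grad}
Let $A=\nabla f\in\mathcal G$ and $z\in F$. For $x\in C$ put $Gx=Ax-Az$ and
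\begin{gather*}
\ell(x)=\langle Az,x-z\rangle,\qquad \phi(x)=f(x)-f(z)-\ell(x)-\tfrac12\|Gx\|^2,\\
e_\lambda(x)=2\lambda\bigl(\phi(x)+\ell(S_\lambda x)\bigr)+\lambda(2-\lambda)\|Gx\|^2+\|x-\lambda Gx-S_\lambda x\|^2.
\end{gather*}
Then $\ell\ge0$ and $\phi\ge0$ on $C$. For $x,y\in C$ and $\lambda\in[a,b]$,
\begin{align}
\|S_\lambda x-y\|^2&\le\|x-y\|^2-e_\lambda(x)+2\lambda\bigl(\phi(y)+\ell(y)+\langle Gx,Gy\rangle\bigr),\label{g1}\\
\|S_\lambda x-S_by\|^2&\le\|x-y\|^2+Me_\lambda(x).\label{g2}
\end{align}
\end{lemma}

\begin{proof}
We have $\ell\ge0$ because $z\in\Omega$. The standard inequality
$f(y)\ge f(x)+\langle Ax,y-x\rangle+\frac12\|Ax-Ay\|^2$ (see \cite{baco}) gives $\phi\ge0$ and
\[
\langle Gx,x-y\rangle\ge\phi(x)-\phi(y)+\langle Gx,Gx-Gy\rangle.
\]
Let $\mu\ge0$, $V=x-\lambda Gx-S_\lambda x$ and $W=y-\mu Gy-S_\mu y$. The characterization of $P_C$ gives
\[
\langle V,S_\lambda x-S_\mu y\rangle\ge\lambda\bigl(\ell(S_\lambda x)-\ell(S_\mu y)\bigr).
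\]
Both inequalities also hold with $(x,\lambda,V)$ and $(y,\mu,W)$ interchanged. We take squared norms in
$(x-y)-(\lambda Gx-\mu Gy)=(S_\lambda x-S_\mu y)+(V-W)$
and use these four inequalities. This yields
\begin{align*}
\|S_\lambda x-S_\mu y\|^2\le{}&\|x-y\|^2-2(\lambda-\mu)\bigl(\phi(x)+\ell(S_\lambda x)-\phi(y)-\ell(S_\mu y)\bigr)\\
&+\|(1-\lambda)Gx-(1-\mu)Gy\|^2-\|Gx-Gy\|^2-\|V-W\|^2.
\end{align*}
For $\mu=0$ this is (\ref{g1}). For $\mu=b$ it implies (\ref{g2}), by $b\ge\lambda$ and by (\ref{wave}) with $\rho=1-b$.
\end{proof}

For the lower bounds we put $t_k=1$ for $k<0$, and choose real times $\tau_k$, $k\in\mathbb Z$, with $\tau_{k+1}=\tau_k+t_k$. A \emph{signal} is a sequence $s=(s_k)_{k\in\mathbb Z}$ in $\mathbb C$ or $\mathbb C^2$ that vanishes for all sufficiently negative $k$ and satisfies $\|s\|^2:=\sum_k t_k|s_k|^2<\infty$. For a function $\varphi$ on $\mathbb R$, we write $[\varphi]$ for the sequence $(\varphi(\tau_k))_k$. Define the signal $y=Zs$ by
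\[
y_{k+1}=(1-t_k)y_k+t_ks_k.
\]
The last lemma says that $Z^D$ acts almost as a delay by $D$.

\begin{lemma}\label{delay}
Let $\varphi$ have compact support and be constant on each interval $[\sigma+ih,\sigma+(i+1)h)$, $i\in\mathbb Z$. For every integer $D$ with $1\le D\le h^2$,
\[
\|Z^D[\varphi]-[\varphi(\cdot-D)]\|\lesssim D^{1/4}h^{-1/2}\|\varphi\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Mark each integer $l$ independently with probability $t_l$. Let $K$ be the $D$th marked integer in the list $k-1,k-2,\dots$. Then $(Z^Ds)_k=\mathbb E s_K$. Wald's identities give
\[
\mathbb E(\tau_k-\tau_K-D)^2=\mathbb E\sum_{l=K}^{k-1}t_l(1-t_l)\le\mathbb E\sum_{l=K}^{k-1}t_l=D.
\]
Write $\varphi=\sum_ic_i1_{[\sigma+ih,\infty)}$, so that $\sum|c_i|^2\le4\|\varphi\|_{L^2}^2/h$. By Chebyshev's inequality,
\[
|\mathbb E\varphi(\tau_K)-\varphi(\tau_k-D)|\le\sum_iw_{ki}|c_i|,\qquad
w_{ki}=\min\Bigl\{1,\frac{D}{(\tau_k-D-\sigma-ih)^2}\Bigr\}.
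\]
Here $\sum_iw_{ki}\lesssim1$ because $\sqrt D\le h$, and $\sum_kt_kw_{ki}\lesssim\sqrt D$. By the Cauchy--Schwarz inequality, the squared norm to be estimated is at most $M\sqrt D\sum|c_i|^2$.
\end{proof}

\section{Main result}

Fix one of the processes (\ref{TT}) and (\ref{KO}), and fix any sequence $\{\alpha_n\}\subset[c,d]$. For $\mathcal A\in\{\mathcal L,\mathcal G,\mathcal M\}$, let
\[
R_n(\mathcal A)=\sup\Res(x_n).
\]
The supremum is over all $H$, $C$, nonexpansive $T$, $A\in\mathcal A$, $\{\lambda_i\}\subset[a,b]$, and $x_0\in C$ with $\dist(x_0,F)\le1$. By scaling, $\Res(x_n)\le R_n(\mathcal A)\dist(x_0,F)$ for every initial point.

\begin{theorem}\label{main}
Let $0<a\le b<2\alpha$ and $0<c\le d<1$. The following hold for all $n\ge2$.
\begin{enumerate}
\item[(i)] If $a=b$, then $R_n(\mathcal L)\asymp R_n(\mathcal G)\asymp R_n(\mathcal M)\asymp n^{-1/4}$.
\item[(ii)] If $a<b$, then $R_n(\mathcal L)\asymp(\log n)^{-\theta}$, where $\theta$ is given by \eqref{theta}.
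\item[(iii)] If $a<b$, then $(\log n)^{-\theta}\lesssim R_n(\mathcal G)\lesssim(\log n)^{-\theta'}$ for some $\theta'>0$ depending only on $a/\alpha$, $b/\alpha$, $c$ and $d$.
\item[(iv)] If $a<b$, then $R_n(\mathcal M)\asymp1$.
\end{enumerate}
Each lower bound holds for $\alpha\|Ax_n\|$ in an example where $C=H$ is finite-dimensional, $T$ and $A$ are linear, and $\lambda_i\in\{a,b\}$. In {\rm(i)--(iii)}, $\alpha A$ can be taken to be an orthogonal projection.
\end{theorem}

\begin{proof}
The proof has seven steps. In the upper bounds, $z$ is a point of $F$ with $\|x_0-z\|\le1$. Since $R_n(\mathcal M)\le4$, it suffices to prove them for large $n$.

\textbf{Step 1.} We prove (i). Lemma \ref{stat} with $\bar v_k\equiv z$ gives $\|x_n-U_ax_n\|\lesssim n^{-1/2}$. The upper bound follows from (\ref{sqne}) and (\ref{res}).

For the lower bound, put $N=\nu n$ and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Let $Te_0=0$ and $Te_i=e_{i-1}$ for $i\ge1$. Let $A$ be the projection onto $\mathbb Re_0$. Then $U_a=T$ and $x_n=\mathbb E\,T^Xx_0$, where $X$ is a sum of independent Bernoulli variables with means $t_0,\dots,t_{N-1}$. Take for $x_0$ the unit vector proportional to $(\mathbb P(X=i))_i$. Then $\|Ax_n\|^2=\sum_i\mathbb P(X=i)^2$. Since $\mathbb P(|X-\mathbb EX|\le\sqrt N)\ge3/4$, this sum is $\gtrsim N^{-1/2}$.

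From now on, $a<b$.

\textbf{Step 2.} We prove the upper bound in (ii). The idea is to compare the process with a family of processes that use the constant step $\bar\lambda$.

Put $N=\nu n+1$. Let $L_0$ be the least even integer with $L_0\ge(2/q)^4$, and let $L_{j+1}=16^jL_j^2$. Then $L_j\le L_{j+1}/2$. Each of the sequences $q^{-j}L_j^{-1/4}$ and $q^{-j}L_j^{-1/2}$ at least halves at every step. Let $J\ge1$ be the largest index with $L_J\le N$. Since $\log L_j\lesssim2^j$,
\begin{equation}\label{qJ}
q^J=(2^J)^{-\theta}\lesssim(\log n)^{-\theta}.
\end{equation}

For $1\le j\le J$, define $v^j_k$ for $k\ge N-L_j$ by
\[
v^j_{N-L_j}=u_{N-L_j},\qquad v^j_{k+1}=(1-t_k)v^j_k+t_kU_{\bar\lambda}v^j_k.
\]
Let $v^{J+1}_k\equiv z$. With the notation of Lemma \ref{ls}, put $s_k=s(u_k,\mu_k)$ and $s^j_k=s(v^j_k,\bar\lambda)$. Note that $s^{J+1}_k=0$. Define
\[
E_j=\Bigl(\sum_{k=N-L_j}^{N-1}t_k\|s_k\|^2\Bigr)^{1/2}\quad(0\le j\le J),\qquad E_{J+1}=\frac1q,
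\]
and $K_j=\max\{q^iE_i:j\le i\le J+1\}$.

Lemma \ref{ls} with $y=z$, together with (\ref{conv}), gives $(1-q^2)E_J^2\le1$. Hence $K_J\lesssim q^J$. In the same way, for $1\le j\le J$ and $N-L_j\le k\le N$,
\begin{equation}\label{cmp}
\|u_k-v^j_k\|^2+\sum_{l=N-L_j}^{k-1}t_l\|s_l-s^j_l\|^2\le q^2E_j^2.
\end{equation}
Let $r_j$ and $\beta_j$ be the maxima of $\|v^j_k-U_{\bar\lambda}v^j_k\|$ and of $\|s^j_k\|$, respectively, over $N-L_j/2\le k<N$. Put $r_{J+1}=\beta_{J+1}=0$. By (\ref{cmp}) and the triangle inequality,
\begin{equation}\label{rec}
E_{j-1}\le qE_j+L_{j-1}^{1/2}\beta_j.
\end{equation}

To estimate $\beta_j$, let $j\le i\le J$. By (\ref{cmp}) and Lemma \ref{stat},
\[
\|v^i_k-v^{i+1}_k\|\le qE_{i+1}\le K_jq^{-i},\qquad k\ge N-L_i.
\]
For $i=J$ we use $\|u_k-z\|\le1$ in place of (\ref{cmp}). Lemma \ref{stat} also gives $r_i\le r_{i+1}+MK_jq^{-i}L_i^{-1/2}$. Summing, we get $r_i+r_{i+1}\lesssim K_jq^{-i}L_i^{-1/2}$.

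Next apply Lemma \ref{ls} with $\lambda=\bar\lambda$. For $N-L_i/2\le k<N$,
\begin{align*}
t_k\|s^i_k-s^{i+1}_k\|^2&\le\|v^i_k-v^{i+1}_k\|^2-\|v^i_{k+1}-v^{i+1}_{k+1}\|^2\\
&\le2K_jq^{-i}\,t_k(r_i+r_{i+1}).
\end{align*}
Thus $\beta_i\le\beta_{i+1}+MK_jq^{-i}L_i^{-1/4}$, and so $\beta_j\lesssim K_jq^{-j}L_j^{-1/4}$.

Since $L_{j-1}^{1/2}L_j^{-1/4}=2^{1-j}$, inequality (\ref{rec}) now gives
\[
K_{j-1}\le(1+M2^{-j})K_j.
\]
Therefore $K_1\lesssim K_J\lesssim q^J$, and $E_1+r_1\lesssim q^J$. For $x_n=u_{N-1}$ we obtain
\[
\|x_n-S_{\bar\lambda}x_n\|\le\bar\lambda\|Ax_n\|\lesssim E_1,\qquad
\|x_n-U_{\bar\lambda}x_n\|\le2qE_1+r_1.
\]
By (\ref{res}) and (\ref{qJ}), $\Res(x_n)\lesssim(\log n)^{-\theta}$.

\textbf{Step 3.} We prove the upper bound in (iii). Keep $N=\nu n+1$. With the notation of Lemma \ref{grad}, put
\[
\mathcal E(L)=\sum_{k=N-L}^{N-1}\Bigl(t_ke_{\mu_k}(u_k)+t_k(1-t_k)\|u_k-U_{\mu_k}u_k\|^2\Bigr).
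\]
By (\ref{g1}) with $y=z$ and by (\ref{conv}), $\mathcal E(N)\le1$. By (\ref{res}), $\Res(x_n)^2\lesssim\mathcal E(1)$.

Let $L\ge2$ satisfy $L^8\le N$. Starting from $u_{N-L^8}$, run (\ref{mann}) with the constant step $b$ up to the index $N-L$, and call the result $v$. By (\ref{g2}) and Lemma \ref{stat},
\[
\|u_{N-L}-v\|^2\lesssim\mathcal E(L^8)-\mathcal E(L),\qquad\|v-U_bv\|\lesssim L^{-4}.
\]
Moreover, $e_b(v)\le\|v-z\|^2-\|U_bv-z\|^2\lesssim L^{-4}$.

Put $y=S_bv$. The definition of $e_b$ shows that $\ell(y)$, $\|Gv\|$ and $\|v-y\|$ are $\lesssim L^{-2}$. The same bound then holds for $\|Gy\|$, for $\|Ty-y\|$, and for $\phi(y)\le\langle Gy,y-z\rangle$. All the points concerned lie within distance $1$ of $z$. Hence (\ref{g1}) gives
\[
\|U_{\mu_k}u_k-y\|^2\le\|u_k-y\|^2-e_{\mu_k}(u_k)+ML^{-2}.
\]
Using (\ref{conv}) and summing over the last $L$ indices, we get
\[
\mathcal E(L)\le\|u_{N-L}-y\|^2+\frac ML\lesssim\mathcal E(L^8)-\mathcal E(L)+\frac1L.
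\]
Thus $\mathcal E(L)\le\vartheta\mathcal E(L^8)+1/L$ with a constant $\vartheta\in(0,1)$.

Start with $L=\lceil\log N\rceil$ and iterate $J$ times, where $J$ is the largest integer with $L^{8^J}\le N$. Then $\mathcal E(1)\lesssim\vartheta^J+1/\log N$ and $8^J\gtrsim\log N/\log\log N$. This proves the upper bound in (iii).

\textbf{Step 4.} We set up the construction for the remaining lower bounds. It will turn a long pulse into a short one in about $\log_2\log n$ stages. Each stage replaces the length of the pulse by roughly its square root.

Complex Hilbert spaces are regarded as real ones. Suppose that $\mu_k\in\{a,b\}$ is given for every $k\in\mathbb Z$. A \emph{device} consists of a finite-dimensional complex Hilbert space $X$, a linear $1$-inverse strongly monotone operator $A$ on $X$, and a linear operator $\mathsf T$ on $X\oplus\mathbb C^2$ with $\|\mathsf T\|\le1$. For an input signal $s$, its states $\xi_k$ and its output $y$ are defined by
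\begin{equation}\label{dev}
(\xi'_k,y_k)=\mathsf T\bigl((I-\mu_kA)\xi_k,s_k\bigr),\qquad\xi_{k+1}=(1-t_k)\xi_k+t_k\xi'_k,
\end{equation}
with $\xi_k=0$ for all sufficiently negative $k$. We need three observations.
\begin{enumerate}
\item[(a)] We have $|\xi_{k+1}|^2\le|\xi_k|^2+t_k(|s_k|^2-|y_k|^2)$. Hence $|\xi_k|\le\|s\|$, and the linear map $s\mapsto y$ has norm at most $1$.
\item[(b)] Feeding the output of one device into another gives a device on $X_1\oplus X_2$ with the operator $A_1\oplus A_2$. Indeed, its $\mathsf T$ is the product of $\mathsf T_1$ and $\mathsf T_2$, each extended by the identity.
\item[(c)] If $s_k=0$ for $k\ge0$, then $(\xi_k)_{k\ge0}$ satisfies (\ref{mann}) with $C=H=X$. Here $Tv$ is the $X$-component of $\mathsf T(v,0)$, and $0\in F$.
\end{enumerate}
A unitary operator on $\mathbb C^2$ is a device with $X=\{0\}$. Applying $Z$ to one component of a signal is also performed by a device: take $X=\mathbb C$ and $A=0$, and let $\mathsf T$ interchange the state with that component.

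Put $N=\nu n$ and normalize the times by $\tau_N=0$. Let $m$ be a positive integer. It will be fixed in Step 7, and the constants in Steps 5 and 6 do not depend on it. Define
\[
h_j=2^{m(2^j+j+2)},\qquad\sigma_0=-h_0,\qquad\sigma_j=\sigma_{j-1}-2h_j.
\]
Then $h_j=2^{-mj}h_{j-1}^2$. The pulses are the $\mathbb C^2$-valued functions
\[
\pi_j=(2h_j)^{-1/2}\bigl(1_{[\sigma_j,\sigma_j+h_j)},\ 1_{[\sigma_j+h_j,\sigma_j+2h_j)}\bigr),\qquad j\ge0.
\]

\textbf{Step 5.} We construct a function $\varepsilon:\mathbb R\to\{-1,1\}$ and, for each $j\ge1$, a device with $A=0$ whose input-output map $\mathcal C_j$ satisfies
\begin{equation}\label{comp}
\|\mathcal C_j[\varepsilon\pi_j]-[\pi_{j-1}]\|\lesssim2^{-mj/4}.
\end{equation}

Write $h=h_{j-1}$ and $h_j=2^lh$. Define the Golay--Rudin--Shapiro functions by $\Phi_0=\Psi_0=1_{[0,h)}$ and
\[
\Phi_{i+1}=\Phi_i+\Psi_i(\cdot-2^ih),\qquad\Psi_{i+1}=\Phi_i-\Psi_i(\cdot-2^ih).
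\]
Both $\Phi_i$ and $\Psi_i$ take the values $\pm1$ on $[0,2^ih)$ and vanish elsewhere. The functions
\[
\psi_i=(2^{i+1}h)^{-1/2}\bigl(\Phi_i,\ \Psi_i(\cdot-2^ih)\bigr)
\]
have $L^2$ norm $1$.

Put $\varepsilon=\Phi_{l+1}(\cdot-\sigma_j)$ on $[\sigma_j,\sigma_{j-1})$. These intervals are disjoint for different $j$. On $[\sigma_0,\infty)$ put $\varepsilon=1$. Then
\[
\varepsilon\pi_j=\psi_l(\cdot-\sigma_j),\qquad\pi_{j-1}=\psi_0(\cdot-\sigma_{j-1}).
\]

Delay the first component of $\psi_i$ by $2^ih$, and then apply the unitary matrix
$2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.
The recursion shows that the result is exactly $\psi_{i-1}(\cdot-2^ih)$. Do this for $i=l,\dots,1$, and finally delay both components by $2h$. The total translation is $2h_j$, so these operations take $\varepsilon\pi_j$ to $\pi_{j-1}$.

Define $\mathcal C_j$ by replacing each delay by $D$ with the operator $Z^D$. Every delay satisfies $D\le h_j\le h^2$. By (a), the total error is at most the sum of the individual errors. By Lemma \ref{delay}, this sum is
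\[
\lesssim\sum_{i=1}^l(2^ih)^{1/4}h^{-1/2}\lesssim h_j^{1/4}h_{j-1}^{-1/2}=2^{-mj/4}.
\]

\textbf{Step 6.} We use the step sizes to multiply a pulse by $\varepsilon$. Put $\lambda(\tau)=a$ if $\varepsilon(\tau)=1$, and $\lambda(\tau)=b$ otherwise. Let
\[
\mu_{2i}=\mu_{2i+1}=\lambda(\tau_{2i}),\qquad i\in\mathbb Z.
\]
This choice is admissible for both processes.

Fix $j\ge1$ and $\eta_j\in\mathbb C$ with $\operatorname{Re}\eta_j=|\eta_j|^2$ and $2^{-j}\le|\eta_j|\le1$. Multiplication by $\eta_j$ is $1$-inverse strongly monotone. The numbers $p_\lambda=1-\lambda\eta_j$ satisfy $1-|p_\lambda|^2=\lambda(2-\lambda)|\eta_j|^2$. Hence
\[
g_j:=1-\max\{|p_a|,|p_b|\}\gtrsim4^{-j}.
\]
Let $\rho$ be the hyperbolic midpoint of $p_a$ and $p_b$ in the unit disc. There are $q_j\in(0,1)$ and $\omega\in\mathbb C$ with $|\omega|=1$ such that the disc automorphism
\[
\Gamma(p)=\omega\,\frac{p-\rho}{1-\bar\rho p}
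\]
satisfies $\Gamma(p_a)=q_j$ and $\Gamma(p_b)=-q_j$. Invariance of the hyperbolic distance gives
\begin{equation}\label{gain}
\frac{2q_j}{1-q_j^2}=\frac{|p_a-p_b|}{\sqrt{(1-|p_a|^2)(1-|p_b|^2)}}.
\end{equation}
By (\ref{theta}), the right-hand side equals
\[
\frac{b-a}{|\eta_j|\sqrt{ab(2-a)(2-b)}}=\frac1{|\eta_j|}\,\frac{2q}{1-q^2}.
\]
Thus $q_j\ge q$, with equality if $\eta_j=1$, and $1-q_j\lesssim|\eta_j|$.

Consider the device with $X=\mathbb C^2$, $A=\eta_jI$ and the unitary operator
\[
\mathsf T(v,s)=\bigl(\bar\rho v+\chi s,\ \omega(\chi v-\rho s)\bigr),\qquad\chi=\sqrt{1-|\rho|^2}.
\]
Let $\mathcal D_j$ be its input-output map. We claim that
\begin{equation}\label{mod}
\|\mathcal D_j[\pi_j]-q_j[\varepsilon\pi_j]\|\lesssim16^jh_{j-1}^{-1/2}.
\end{equation}

For the input $s=[\pi_j]$, put $\xi^*_k=\chi s_k/(1-\bar\rho p_{\mu_k})$ and $\delta_k=\xi_k-\xi_k^*$. Then (\ref{dev}) becomes
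\begin{equation}\label{trans}
\begin{aligned}
\delta_{k+1}&=(1-t_k+t_k\bar\rho p_{\mu_k})\delta_k+\xi^*_k-\xi^*_{k+1},\\
y_k&=\Gamma(p_{\mu_k})s_k+\omega\chi p_{\mu_k}\delta_k.
\end{aligned}
\end{equation}
Call $k$ \emph{regular} if $s_{k+1}=s_k$ and, in case $s_k\ne0$, also $\mu_k=\mu_{k+1}=\lambda(\tau_k)$. At a regular index,
\[
\xi^*_{k+1}=\xi^*_k,\qquad\Gamma(p_{\mu_k})s_k=q_j\varepsilon(\tau_k)s_k.
\]
If $k$ is not regular, then $[\tau_{k-1},\tau_{k+1}]$ contains one of the points $\sigma_j+ih_{j-1}$ with $0\le i\le2h_j/h_{j-1}$. So there are at most $9h_j/h_{j-1}$ irregular indices. We shall use only the weaker bound $10h_j/h_{j-1}$.

Since $|s_k|^2\le1/(2h_j)$ and $|\xi^*_k|\le|s_k|/g_j$, we obtain
\[
\sum_k|\xi^*_k-\xi^*_{k+1}|^2\lesssim\frac1{g_j^2h_{j-1}},\qquad
\sum_k|\Gamma(p_{\mu_k})s_k-q_j\varepsilon(\tau_k)s_k|^2\lesssim\frac1{h_{j-1}}.
\]
In the first line of (\ref{trans}), the coefficient of $\delta_k$ has modulus at most $1-t_*g_j$. Young's convolution inequality therefore gives $\sum_k|\delta_k|^2\lesssim g_j^{-4}h_{j-1}^{-1}$. Now (\ref{mod}) follows from the second line of (\ref{trans}).

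\textbf{Step 7.} We connect the stages. By (\ref{comp}), (\ref{mod}) and (a),
\[
\Delta_j:=\|\mathcal C_j\mathcal D_j[\pi_j]-q_j[\pi_{j-1}]\|\lesssim16^j2^{-mj/4}.
\]
Fix $m$, depending only on $a,b,c,d$, so large that this estimate implies $\sum_{j\ge1}\Delta_jq^{-j}\le t_*/8$. Let $J\ge1$ be the least integer with $h_{J-1}\ge N$. Then $2^J\lesssim\log n$.

Put $\Pi=q_1\cdots q_J$. Telescoping and using (a), we get
\begin{equation}\label{chain}
\|\mathcal C_1\mathcal D_1\cdots\mathcal C_J\mathcal D_J[\pi_J]-\Pi[\pi_0]\|
\le\sum_{j=1}^J\Delta_j\,q_{j+1}\cdots q_J\le\frac{t_*\Pi}8.
\end{equation}

We append one more device. Its state is $(\zeta,\zeta')\in\mathbb C^2$, its operator is $A=\operatorname{diag}(0,1)$, and
\[
\mathsf T\bigl((v,v'),s\bigr)=\Bigl(\bigl((1-h_0^{-1})v+h_0^{-1/2}s^{(1)},\ h_0^{-1/2}v\bigr),\ 0\Bigr),
\]
where $s^{(1)}$ is the first component of $s$. The Cauchy--Schwarz inequality gives $\|\mathsf T\|\le1$. The states satisfy
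\[
\zeta_{k+1}=\Bigl(1-\frac{t_k}{h_0}\Bigr)\zeta_k+\frac{t_k}{\sqrt{h_0}}s^{(1)}_k,\qquad
\zeta'_{k+1}=(1-t_k)\zeta'_k+\frac{t_k}{\sqrt{h_0}}\zeta_k.
\]
For any input, $|\zeta_k|\le\|s\|$ by (a), and hence $|\zeta'_k|\le h_0^{-1/2}\|s\|$. For the input $[\pi_0]$, both coordinates are nonnegative, and
\[
\zeta_{N-1}\ge2^{-1/2}\bigl(1-e^{-(h_0-2)/h_0}\bigr)\ge\frac14,\qquad\zeta'_N\ge\frac{t_*}{4\sqrt{h_0}}.
\]
By linearity and (\ref{chain}), the whole chain with the input $[\pi_J]$ has
\[
|\zeta'_N|\ge\frac{t_*\Pi}{8\sqrt{h_0}}.
\]

The function $\pi_J$ vanishes on $[\sigma_{J-1},\infty)$, and $\sigma_{J-1}\le-N\le\tau_0$. So (c) applies to the chain. By (a), its state at the index $0$ has norm at most $\|[\pi_J]\|\le2$. Let $x_0$ be half of this state. Since $A$ is diagonal, we have constructed an example with
\begin{equation}\label{low}
0\in F,\qquad\|x_0\|\le1,\qquad\|Ax_n\|\ge\tfrac12|\zeta'_N|\gtrsim q_1\cdots q_J.
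\end{equation}

First choose $\eta_j=1$ for all $j$. Then $A$ is an orthogonal projection, so $A=I-P_{\ker A}\in\mathcal L$. Also $q_1\cdots q_J=q^J\gtrsim(\log n)^{-\theta}$. This completes (ii) and (iii).

Next choose $|\eta_j|=2^{-j}$. Then $q_j\ge q$ and $1-q_j\lesssim2^{-j}$, so $q_1\cdots q_J\gtrsim1$. This proves (iv).
\end{proof}

The examples in Theorem \ref{main} depend on $n$. Those of part (iv) can be combined into a single one.

\begin{corollary}\label{slow}
Let $a<b$, let $\{\alpha_n\}\subset[c,d]$, and let $\{\epsilon_n\}$ be any positive sequence tending to $0$. For each of the processes \eqref{TT} and \eqref{KO}, there are a linear nonexpansive $T$ and a linear $\alpha$-inverse strongly monotone $A$ on $C=H=\ell^2$, step sizes $\lambda_n\in\{a,b\}$, and $x_0$ with $\|x_0\|\le1$, such that
\[
\|Ax_n\|\ge\epsilon_n\quad\text{for infinitely many }n.
\]
\end{corollary}

\begin{proof}
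Suppose that $\lambda_0,\dots,\lambda_{n'}\in\{a,b\}$ are prescribed, and use them in place of the corresponding step sizes of Step 6. This creates at most $2n'+3$ new irregular indices in each stage. They occur only in stages $j$ for which $[\sigma_j,\sigma_{j-1})$ contains one of the times $\tau_{-1},\dots,\tau_{2n'+1}$. These times tend to $-\infty$ as $n\to\infty$. So, for large $n$, such stages satisfy $h_j/h_{j-1}\ge2n'+3$, and the bound $10h_j/h_{j-1}$ still holds.

Thus, for all large $n$, (\ref{low}) with $|\eta_j|=2^{-j}$ gives an example with the prescribed initial steps and $\|Ax_n\|\ge c_0$. The constant $c_0>0$ does not depend on $n'$.

Inductively choose $n_1<n_2<\cdots$ with $\epsilon_{n_i}\le2^{-i}c_0$, and examples $(T_i,A_i,x_0^i)$ for the index $n_i$, each of which retains the step sizes up to the index $n_{i-1}$. Now take $T=\bigoplus T_i$, $A=\bigoplus A_i$ and $x_0=\bigoplus2^{-i}x_0^i$.
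\end{proof}

\begin{remark}
{\rm These results concern the iterate $x_n$ itself. By (\ref{conv})--(\ref{res}), one always has $\sum_n\Res(x_n)^2\lesssim\dist(x_0,F)^2$. Hence the best of the first $n$ iterates has residual $O(n^{-1/2})$. We have not determined the optimal exponent $\theta'$ in Theorem \ref{main}(iii).}
\end{remark}

\section{Applications}

Let $A$ be monotone and $1$-Lipschitzian. The extragradient process of Nadezhkina and Takahashi \cite{nata} is
\begin{equation}\label{NT}
\left\{\begin{array}{l}
y_n=P_C(x_n-\lambda_nAx_n),\\
x_{n+1}=\alpha_nx_n+(1-\alpha_n)TP_C(x_n-\lambda_nAy_n).
\end{array}\right.
\end{equation}
It converges weakly when $\{\lambda_n\}\subset[a,b]\subset(0,1)$ and $\{\alpha_n\}\subset[c,d]\subset(0,1)$. Our construction shows that these hypotheses give no rate either.

\begin{theorem}
Let $0<a<b<1$ and $\{\alpha_n\}\subset[c,d]\subset(0,1)$. There is $c_0>0$ with the following property. For every $n\ge2$, there are a finite-dimensional space $C=H$, a linear nonexpansive $T$, a linear monotone $1$-Lipschitzian $A$, step sizes in $\{a,b\}$, and $x_0$ with $\|x_0\|\le1$, such that \eqref{NT} gives $\|Ax_n\|\ge c_0$.
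\end{theorem}

\begin{proof}
Repeat Steps 4--7 with $I-\mu_kA+\mu_k^2A^2$ in place of $I-\mu_kA$ in (\ref{dev}), and with $\eta_j=2^{-j}\sqrt{-1}$. The operator $A$ is diagonal with the entries $0$, $1$ and $\eta_j$, so it is monotone and $1$-Lipschitzian. The corresponding multipliers are $1$, $1-\lambda+\lambda^2$ and $p_\lambda=1-\lambda\eta_j+\lambda^2\eta_j^2$. We have
\[
1-|p_\lambda|^2=\lambda^24^{-j}(1-\lambda^24^{-j}),\qquad|p_a-p_b|\ge(b-a)2^{-j}.
\]
So observation (a) and the bound $g_j\gtrsim4^{-j}$ remain valid. By (\ref{gain}), $2q_j/(1-q_j^2)\gtrsim2^j$. Hence $\inf_jq_j>0$ and $\prod_jq_j>0$. Using $\inf_jq_j$ in place of $q$ in Step 7, we obtain (\ref{low}).
\end{proof}

Karahan and \"{O}zdemir \cite[Theorem 2]{kaoz} also consider the case in which $T$ is a resolvent. If it is the resolvent of a subdifferential and $A$ is a gradient, then the logarithmic rate improves to a polynomial one. The proof compares the last iterate with earlier ones, an idea familiar from stochastic optimization \cite{shzh}.

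\begin{theorem}
Let $C=H$ and $A=\nabla f\in\mathcal G$. Let $T=(I+r\partial g)^{-1}$, where $r>0$ and $g$ is proper, convex and lower semicontinuous. Suppose that $f$ and $g$ have a common minimizer. Under \eqref{par}, both \eqref{TT} and \eqref{KO} satisfy
\[
\Res(x_n)\lesssim n^{-\gamma}\dist(x_0,F),\qquad\forall n\ge1,
\]
where $\gamma>0$ depends only on $a/\alpha$, $b/\alpha$, $c$ and $d$.
\end{theorem}

\begin{proof}
We may assume that $r=1$ and $\min f=\min g=0$. In Lemma \ref{grad} we then have $\ell=0$ and $e_\lambda(x)\asymp f(x)$. Put $v_k=u_k-\mu_kAu_k$ and
\[
\delta_k=\tfrac12e_{\mu_k}(u_k)+\|v_k-Tv_k\|^2+2g(Tv_k).
\]
Then $\Res(u_k)^2\lesssim\delta_k$. The inclusion $v-Tv\in\partial g(Tv)$ gives
\[
\|Tv-y\|^2\le\|v-y\|^2-\|v-Tv\|^2-2g(Tv)+2g(y).
\]
Combine this with (\ref{g1}), Young's inequality and (\ref{conv}). For every $y$ in the domain of $g$ and every $k\le N$, we obtain
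\[
\sum_{i=k}^N\delta_i\lesssim\|u_k-y\|^2+(N-k+1)\bigl(f(y)+g(y)\bigr).
\]

Let $N=\nu n$ and $\Sigma_L=\delta_{N-L+1}+\dots+\delta_N$. The choice $k=0$, $y=P_Fx_0$ gives $\Sigma_{N+1}\lesssim\dist(x_0,F)^2$.

For $y=Tv_k$ we have $\|u_k-y\|^2+g(y)\lesssim\delta_k$. Also $f(y)\le2f(u_k)+\|u_k-y\|^2\lesssim\delta_k$. Therefore $\Sigma_L\le ML(\Sigma_L-\Sigma_{L-1})$ for some $M\ge1$, and
\[
\delta_N=\Sigma_1\le\Sigma_{N+1}\prod_{L=2}^{N+1}\Bigl(1-\frac1{ML}\Bigr)\lesssim N^{-1/M}\dist(x_0,F)^2.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{adt} F. Atenas, M. N. Dao and M. K. Tam, Variable stepsize distributed forward-backward splitting methods as relocated fixed-point iterations, arXiv:2601.15531.

\bibitem{babr} J.-B. Baillon and R. E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, 51--81.

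\bibitem{baco} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\bibitem{budisin} S. Z. Budi\v{s}in, Efficient pulse compressor for Golay complementary sequences, Electron. Lett. 27 (1991), 219--220.

\bibitem{byrne} C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002), 441--453.

\bibitem{csv} R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757--772.

\bibitem{gabe} E. M. Gafni and D. P. Bertsekas, Two-metric projection methods for constrained optimization, SIAM J. Control Optim. 22 (1984), 936--964.

\bibitem{golay} M. J. E. Golay, Complementary series, IRE Trans. Inform. Theory 7 (1961), 82--87.

\bibitem{kaoz} \.{I}. Karahan and M. \"{O}zdemir, Weak convergence theorem by a new extragradient method for fixed point problems and variational inequality problems, arXiv preprint, March 2014.

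\bibitem{khan} S. H. Khan, A Picard--Mann hybrid iterative process, Fixed Point Theory Appl. 2013, 2013:69.

\bibitem{lfp} J. Liang, J. Fadili and G. Peyr\'{e}, Convergence rates with inexact non-expansive operators, Math. Program. 159 (2016), 403--434.

\bibitem{nata} N. Nadezhkina and W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 128 (2006), 191--201.

\bibitem{reza} S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.

\bibitem{rudin} W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. 10 (1959), 855--859.

\bibitem{shzh} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, Proc. 30th ICML, 2013, 71--79.

\bibitem{tato} W. Takahashi and M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 118 (2003), 417--428.

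\bibitem{widman} K.-O. Widman, H\"{o}lder continuity of solutions of elliptic systems, Manuscripta Math. 5 (1971), 299--308.

\bibitem{zames} G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Trans. Automat. Control 11 (1966), 228--238.

\end{thebibliography}

\end{document}
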